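# On Estimating the Best Uniform Low-Rank Approximation Error by Submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately the $k\times k$ submatrices of a real matrix determine its distance, in the elementwise maximum norm, from the matrices of rank less than $k$. Georgieva and Hofreither gave a lower bound of this kind which is accurate within a factor $k^2$. For all large $k$, and up to logarithmic factors, we show that their bound can be too small by a factor $k^{7/4}$. Moreover, every lower bound which is the maximum of a function of one $k\times k$ submatrix can be too small by a factor $k^{3/2}$. The exact exponents remain open. When the rank of the submatrices is reduced by $t$, where $\sqrt{k\ln k}\le t\le k/2$, our example matches the upper bounds. In this range, the factor $k/t$ in a singular value estimate of Osinsky and Zamarashkin has optimal order even for best approximations, and the corresponding factor for the maximum norm is $k^2/t^{3/2}$ up to one logarithm.

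## 1 Introduction

A matrix has rank less than $k$ if and only if all of its $k\times k$ submatrices are singular. We are concerned with the stability of this statement in the elementwise maximum norm. Georgieva and Hofreither [5] bound the distance of a matrix from the matrices of rank less than $k$ from below, using the inverses of its $k\times k$ submatrices. By means of submatrices of maximal volume, a tool due to Goreinov and Tyrtyshnikov [6, 7], they show that this bound loses at most a factor $k^2$, regardless of the size of the matrix.

There is reason to hope that the true loss is only linear in $k$. Osinsky and Zamarashkin [10] obtain a linear factor from submatrices of size about $2k$. Ullrich [13], in his recent solution of the Mityagin–Henkin problem, obtains a linear factor from exactly $k$ linear combinations of the rows and of the columns. The order $k^2$ is known to be sharp for skeleton approximation [14], but on the example which shows this, the lower bound of [5] is almost exact. The largest loss we know of from earlier work is linear, and it occurs for large identity matrices.

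In this paper, we show that the loss is not linear. Up to logarithmic factors, it is at least $k^{7/4}$ for large $k$. It is still at least $k^{3/2}$ if the exact best approximation error of every $k\times k$ submatrix is used. The example is the sum of a sparse sign matrix and a large multiple of a random matrix of low rank. We do not close the gap between these exponents and $2$.

We do obtain matching bounds when the rank of the submatrices is reduced by $t$ instead of one, provided that $k$ is large and $\sqrt{k\ln k}\le t\le k/2$. In this range, the argument of Osinsky and Zamarashkin bounds the error in terms of singular values of submatrices, and we show that no method of approximation can improve on that bound by more than a constant factor.

The paper is organized in the following way. Section 2 defines the constants to be estimated and states the properties of our example, which is constructed in Section 3. Section 4 draws the conclusions for the bound of [5]. Section 5 treats larger reductions of the rank.

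## 2 Estimating the error by submatrices

### 2.1 Problem statement

All matrices are real. As in [5], we write

$$|A|_{\max}=\max_{i,j}|a_{ij}|,\qquad |A|_{1,1}=\sum_{i,j}|a_{ij}|,\qquad |A|_F=\Big(\sum_{i,j}a_{ij}^2\Big)^{1/2},$$

and

$$E^r_{\max}(A):=\min_{\operatorname{rank}G\le r}|A-G|_{\max}.$$

The submatrix of $A$ on the rows $I$ and the columns $J$ is $A_{I,J}$, and $\mathcal S_k(A)$ is the set of all $k\times k$ submatrices. For a square matrix $B$, let $\alpha_{1,1}(B):=1/|B^{-1}|_{1,1}$, with $\alpha_{1,1}(B):=0$ if $B$ is singular.

Singular values are ordered as $\sigma_1\ge\sigma_2\ge\dots$. For $B\in\mathbb R^{k\times k}$, we denote the $t$-th smallest one by

$$\tau_t(B):=\sigma_{k-t+1}(B).$$

This is the distance from $B$ to the matrices of rank at most $k-t$ in the spectral norm $\|\cdot\|$. The letters $c$ and $C$ stand for positive absolute constants. They may change from line to line unless they carry an index.

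By Lemmas 2 and 5 and the proof of Theorem 5 in [5],

$$\max_{B\in\mathcal S_k(A)}\alpha_{1,1}(B)\;\le\;\max_{B\in\mathcal S_k(A)}E^{k-1}_{\max}(B)\;\le\;E^{k-1}_{\max}(A)\;\le\;k^2\max_{B\in\mathcal S_k(A)}\alpha_{1,1}(B). \tag{1}$$

The leftmost term is the lower bound of [5, Lemma 6]. The following constants measure what is lost in passing to submatrices.

**Definition 1.** For $1\le t<k$, let

$$\mu(k):=\sup_A\frac{E^{k-1}_{\max}(A)}{\max_B\alpha_{1,1}(B)},\qquad
\lambda(k,t):=\sup_A\frac{E^{k-1}_{\max}(A)}{\max_B E^{k-t}_{\max}(B)},\qquad
\gamma(k,t):=\sup_A\frac{E^{k-t}_{\max}(A)}{\max_B\tau_t(B)}.$$

Here $A$ runs over all matrices of any size with rank at least $k$, and $B$ runs over $\mathcal S_k(A)$.

From (1) we have $\lambda(k,1)\le\mu(k)\le k^2$. Two known examples indicate what was available in the other direction.

**Example 1.** Every nonsingular $k\times k$ submatrix of the identity matrix $I_N$ equals $I_k$, and $\alpha_{1,1}(I_k)=E^{k-1}_{\max}(I_k)=1/k$ by [5, Theorem 3]. If $N$ is exponentially large in $k$, then $E^{k-1}_{\max}(I_N)\ge1/3$ (see [14, Lemma 5]). Hence $\lambda(k,1)\ge k/3$.

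**Example 2.** Let $k\ge4$ and $A=(\mathbf 1\mathbf 1^\top-2I_k)^{-1}$. Ullrich [14, Theorem 3] shows that every skeleton approximation of rank $k-1$ has error $1$, whereas $E^{k-1}_{\max}(A)=1/(k^2-2k)$. Since $\alpha_{1,1}(A)=1/k^2$, the lower bound in (1) loses only a factor $k/(k-2)$ here.

### 2.2 A matrix with nearly singular submatrices

All our lower bounds come from the next theorem.

**Theorem 1.** *For every sufficiently large integer $K$, there is a matrix $A\in\mathbb R^{N\times N}$ with $N=16K^4$ such that*

$$E^R_{\max}(A)=1\qquad\text{for all integers } K/3\le R\le K^2/10, \tag{2}$$

*and such that for all integers $K\le k\le2K$ and $1\le t\le k/2$, every $B\in\mathcal S_k(A)$ satisfies*

$$\tau_t(B)\le C\,\frac{t+\sqrt{k\ln k}}{k}, \tag{3}$$

$$E^{k-t}_{\max}(B)\le C\,\frac{\sqrt t\,\big(t+\sqrt{k\ln k}\big)\ln k}{k^2}, \tag{4}$$

$$\alpha_{1,1}(B)\le C\,\frac{(\ln k)^{5/4}}{k^{7/4}}. \tag{5}$$

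The proof relies on the following known results. A random matrix is called *Gaussian* if its entries are independent standard normal variables.

**Theorem 2.**

(a) (Warren [16]) *Let $f_1,\dots,f_s$ be real polynomials of degree at most $2$ in $l\le s$ variables. At most $(8es/l)^l$ vectors in $\{-1,1\}^s$ occur as $(\operatorname{sign}f_i(x))_{i=1}^s$ with $x\in\mathbb R^l$.*

(b) (Kashin [9], Garnaev and Gluskin [4]; for this form see [15, Section 9.4]) *Let $U\in\mathbb R^{N\times r}$ be Gaussian, $r<N$. With probability at least $9/10$,*

$$\|x\|_2\le C_0\sqrt{\frac{\ln N}{r}}\;\|x\|_1\qquad\forall x\in\ker U^\top.$$

(c) (See [2, Theorem II.13]) *If $G\in\mathbb R^{k\times d}$ is Gaussian, $d\le k$ and $x>0$, then*

$$\mathbb P\big(\sigma_d(G)<\sqrt k-\sqrt d-x\big)\le e^{-x^2/2}.$$

(d) (Szarek [11, 12]) *If $\Gamma\in\mathbb R^{h\times h}$ is Gaussian and $1\le t\le h/2$, then*

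$$\mathbb P\big(\tau_t(\Gamma)>Ct/\sqrt h\big)\le Ce^{-ct^2}.$$

## 3 Construction of the matrix

The matrix has the form $A=S+MUV^\top$. Here $S$ is sparse and far from all matrices of low rank, $U$ and $V$ are Gaussian with about $K/3$ columns, and $M$ is a large number. The low-rank term cannot make $A$ easy to approximate. On each submatrix, however, it has the effect of compressing $S$ to a pair of random subspaces. This creates small singular values with well spread singular vectors.

### 3.1 Adding a large matrix of low rank

We first show that on spread subspaces, bounds in the Frobenius norm yield bounds in the maximum norm.

**Lemma 1.** *Let $P,Q\in\mathbb R^{k\times d}$ have orthonormal columns. Assume that $\|x\|_2\le\kappa\|x\|_1$ whenever $x$ lies in the range of $P$ or in the range of $Q$. Then*

$$|X|_F\le\kappa^2\,|PXQ^\top|_{1,1}\qquad\forall X\in\mathbb R^{d\times d}. \tag{6}$$

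*Furthermore, for every $T\in\mathbb R^{d\times d}$ there is a $Z\in\mathbb R^{k\times k}$ with $P^\top ZQ=T$ and $|Z|_{\max}\le\kappa^2|T|_F$.*

*Proof.* The rows of $Y=PXQ^\top$ lie in the range of $Q$, and its columns lie in the range of $P$. Using the triangle inequality in the middle step, we get

$$|X|_F=|Y|_F\le\kappa\Big(\sum_i\Big(\sum_j|y_{ij}|\Big)^2\Big)^{1/2}\le\kappa\sum_j\Big(\sum_iy_{ij}^2\Big)^{1/2}\le\kappa^2|Y|_{1,1}.$$

This is (6). It shows that the linear functional $PXQ^\top\mapsto\operatorname{tr}(T^\top X)$ has norm at most $\kappa^2|T|_F$ with respect to $|\cdot|_{1,1}$. By the Hahn–Banach theorem, it extends to a functional $Y\mapsto\operatorname{tr}(Z^\top Y)$ on $\mathbb R^{k\times k}$ with $|Z|_{\max}\le\kappa^2|T|_F$. Since $\operatorname{tr}(Z^\top PXQ^\top)=\operatorname{tr}(T^\top X)$ for all $X$, we have $P^\top ZQ=T$. $\square$

The three quantities in (3)–(5) can now be estimated by the singular values of one compressed matrix.

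**Lemma 2.** *Let $S\in\mathbb R^{k\times k}$, let $U,V\in\mathbb R^{k\times r}$ have rank $r<k$, and put $d=k-r$. Let the columns of $P,Q\in\mathbb R^{k\times d}$ be orthonormal bases of $\ker U^\top$ and $\ker V^\top$. Assume that $\|x\|_2\le\kappa\|x\|_1$ on both kernels, and define*

$$W:=P^\top SQ,\qquad B_M:=S+MUV^\top.$$

*Then, for $1\le t\le d$,*

$$\limsup_{M\to\infty}\tau_t(B_M)\le\tau_t(W), \tag{7}$$

$$\limsup_{M\to\infty}E^{k-t}_{\max}(B_M)\le\kappa^2\sqrt t\;\tau_t(W), \tag{8}$$

$$\limsup_{M\to\infty}\alpha_{1,1}(B_M)\le\kappa^2\,\tau_t(W)/\sqrt t. \tag{9}$$

*Proof.* Let $T$ be the part of the singular value decomposition of $W$ which belongs to the $t$ smallest singular values. Then

$$\operatorname{rank}(W-T)\le d-t,\qquad\|T\|=\tau_t(W),\qquad|T|_F\le\sqrt t\,\tau_t(W).$$

Let $Z$ be any matrix with $P^\top ZQ=T$. Complete $P$ and $Q$ to orthogonal matrices $(P_1\ P)$ and $(Q_1\ Q)$. Then

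$$(P_1\ P)^\top(B_M-Z)(Q_1\ Q)=\begin{pmatrix}MD+X_{11}&X_{12}\\X_{21}&W-T\end{pmatrix}, \tag{10}$$

where $D=P_1^\top UV^\top Q_1\in\mathbb R^{r\times r}$ is invertible and the blocks $X_{ij}$ do not depend on $M$. For large $M$, set

$$Z_M:=Z-PX_{21}(MD+X_{11})^{-1}X_{12}Q^\top.$$

If $Z$ is replaced by $Z_M$ on the left of (10), the Schur complement of the upper left block becomes $W-T$. Therefore

$$\operatorname{rank}(B_M-Z_M)\le r+d-t=k-t,$$

and $Z_M\to Z$ as $M\to\infty$. The choice $Z=PTQ^\top$ gives (7), and the matrix $Z$ from Lemma 1 gives (8).

If $W$ is singular, then $E^{k-1}_{\max}(B_M)\to0$ by (8). Since $\alpha_{1,1}(B_M)\le E^{k-1}_{\max}(B_M)$, this implies (9). If $W$ is nonsingular, we invert the block matrix in (10) with $Z$ and $T$ replaced by zero, and find that $B_M^{-1}\to QW^{-1}P^\top$. Applying (6) to the transpose of the limit yields

$$\lim_{M\to\infty}|B_M^{-1}|_{1,1}\ge\kappa^{-2}|W^{-1}|_F\ge\kappa^{-2}\sqrt t/\tau_t(W),$$

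which is (9). $\square$

### 3.2 Singular values of a random compression

We need an estimate whose failure probability is small enough for a union bound over all submatrices. Only a bound on the Frobenius norm may be assumed, because submatrices of our sparse matrix can have large spectral norm.

**Lemma 3.** *Let $k$ be sufficiently large and $2k/3\le d\le7k/8$. Let $F\in\mathbb R^{k\times d}$ be fixed with $|F|_F^2\le9k$, and let the columns of $P$ be an orthonormal basis of a uniformly distributed $d$-dimensional subspace of $\mathbb R^k$. Then, for $1\le t\le k/2$,*

$$\mathbb P\big(\tau_t(P^\top F)>C_1t/k\big)\le C_1e^{-c_1t^2}.$$

*Proof.* If $t>k/8$, we use $d-t\ge k/6$ to obtain the deterministic bound

$$\tau_t(P^\top F)\le\frac{|F|_F}{\sqrt{d-t+1}}\le\sqrt{54}\le\frac{64\,t}{k}.$$

So let $t\le k/8$.

We first pass from $P$ to a Gaussian matrix. The singular values of $P^\top F$ do not depend on the choice of the basis, so we may take $P=G(G^\top G)^{-1/2}$ with $G\in\mathbb R^{k\times d}$ Gaussian. Then

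$$\tau_t(G^\top F)\ge\sigma_d(G)\,\tau_t(P^\top F).$$

The matrices $P$ and $G^\top G$ are independent. Indeed, multiplying $G$ from the left by an independent Haar orthogonal matrix preserves the law of $G$, fixes $G^\top G$, and makes $P$ uniformly distributed conditionally on $G^\top G$. By Theorem 2(c) with $x=2$, the event $\sigma_d(G)\ge\sqrt k/20$ has probability at least $1/2$ for large $k$. Independence therefore gives, for all $y>0$,

$$\mathbb P\big(\tau_t(P^\top F)>y\big)\le2\,\mathbb P\big(\tau_t(G^\top F)>y\sqrt k/20\big). \tag{11}$$

Next we remove the large singular values of $F$. Let $F=O_1\Sigma O_2^\top$ be a singular value decomposition with $\Sigma\in\mathbb R^{d\times d}$. Then $\Gamma:=G^\top O_1$ is a $d\times d$ Gaussian matrix, and $\tau_t(G^\top F)=\tau_t(\Gamma\Sigma)$. Put $h=\lfloor d/2\rfloor\ge k/4$ and split

$$\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2),\qquad\Gamma=(\Gamma_1\ \Gamma_2),$$

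where $\Sigma_2$ contains the $h$ smallest singular values and $\Gamma_2$ has $h$ columns. We have $\|\Sigma_2\|^2\le9k/(d-h)\le27$.

Almost surely, $\Gamma_1$ has full column rank. Let the columns of $H\in\mathbb R^{d\times h}$ be an orthonormal basis of $\ker\Gamma_1^\top$, chosen as a measurable function of $\Gamma_1$. Then $\Gamma':=H^\top\Gamma_2$ is an $h\times h$ Gaussian matrix. We claim that

$$\tau_t(\Gamma\Sigma)\le6\,\tau_t(\Gamma'). \tag{12}$$

By continuity, we may assume that $\Sigma$ is invertible. For $z\in\mathbb R^h$, let

$$w(z):=\begin{pmatrix}-\Sigma_1^{-1}\Gamma_1^{+}\Gamma_2z\\ \Sigma_2^{-1}z\end{pmatrix},$$

where $\Gamma_1^+$ is the pseudoinverse. Then $\|w(z)\|_2\ge\|z\|_2/6$ and

$$\Gamma\Sigma\,w(z)=(I_d-\Gamma_1\Gamma_1^+)\Gamma_2z=H\Gamma'z.$$

There is a $t$-dimensional subspace on which $\|\Gamma'z\|_2\le\tau_t(\Gamma')\|z\|_2$. Its image under $w$ is a $t$-dimensional subspace on which $\|\Gamma\Sigma w\|_2\le6\tau_t(\Gamma')\|w\|_2$. The min-max principle now gives (12).

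Since $t\le k/8\le h/2$, Theorem 2(d) applies to $\Gamma'$. Together with (11), (12) and $h\ge k/4$, it proves the lemma. $\square$

### 3.3 A sparse matrix which is far from low rank

The last ingredient comes from counting sign patterns.

**Lemma 4.** *Let $K$ be sufficiently large and $N=16K^4$. There is a matrix $S\in\{-1,0,1\}^{N\times N}$ with the following properties.*

- *For $K\le k\le2K$, every $k\times k$ submatrix of $S$ has at most $9k$ nonzero entries.*
- *Every matrix $G$ of rank at most $K^2/8$ satisfies $|S-G|_{\max}\ge1$.*

*Proof.* Form a set $\Omega$ of positions by including each one independently with probability $N^{-1/2}$. Since $k\le N^{1/4}$, the probability that some $k\times k$ submatrix contains at least $9k$ positions of $\Omega$ is at most

$$N^{2k}\binom{k^2}{9k}N^{-9k/2}\le N^{2k}k^{9k}N^{-9k/2}\le N^{-k/4}.$$

The sum of these bounds over $K\le k\le2K$ tends to zero. By Chebyshev's inequality, $|\Omega|\ge N^{3/2}/2$ with probability tending to one. We fix a set $\Omega$ with both properties and put $s=|\Omega|$.

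Let $\rho=\lfloor K^2/8\rfloor\le\sqrt N/32$. A matrix of rank at most $\rho$ can be written as $XY^\top$ with $X,Y\in\mathbb R^{N\times\rho}$. Its entries on $\Omega$ are thus $s$ quadratic polynomials in $l=2\rho N\le s/8$ variables. Since $8ex<2^x$ for $x\ge8$, Theorem 2(a) shows that fewer than $2^s$ sign vectors occur.

Define $S$ on $\Omega$ by a sign vector which does not occur, and let $S$ vanish elsewhere. A matrix $G$ with $|S-G|_{\max}<1$ has these signs on $\Omega$, so its rank exceeds $\rho$. $\square$

We can now assemble the example.

*Proof of Theorem 1.* Take $S$ from Lemma 4, let $r=\lfloor K/3\rfloor$, and let $U,V\in\mathbb R^{N\times r}$ be independent Gaussian matrices. For $K\le k\le2K$, the number $d=k-r$ satisfies $2k/3\le d\le7k/8$.

For index sets $I,J$ of size $k$, let $U_I$ and $V_J$ consist of the corresponding rows of $U$ and $V$. Almost surely, all of these matrices have rank $r$. Let the columns of $P_I$ and $Q_J$ be orthonormal bases of $\ker U_I^\top$ and $\ker V_J^\top$, and put

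$$W_{I,J}:=P_I^\top S_{I,J}Q_J.$$

A vector in $\ker U_I^\top$, extended by zeros, lies in $\ker U^\top$, and likewise for $V$. Hence, by Theorem 2(b), with probability at least $4/5$ all these kernels satisfy the assumption of Lemma 2 with

$$\kappa^2=C_0^2\,\frac{\ln N}{r}\le C\,\frac{\ln k}{k}. \tag{13}$$

Let $t_0:=\lceil(5K\ln N/c_1)^{1/2}\rceil$. Then $t_0\le C\sqrt{k\ln k}$, and $t_0\le K/2$ for large $K$. The subspace $\ker U_I^\top$ is uniformly distributed and independent of $V$, and $|S_{I,J}Q_J|_F^2\le9k$. Conditionally on $V$, Lemma 3 thus gives

$$\mathbb P\big(\tau_t(W_{I,J})>C_1t/k\big)\le C_1N^{-5K}\qquad\text{for } t_0\le t\le k/2.$$

Over all $K\le k\le 2K$, there are at most $N^{4K+1}$ triples $(I,J,t)$. The probability that one of these events occurs therefore tends to zero. As $\tau_t$ is nondecreasing in $t$, we can fix $U$ and $V$ such that Lemma 2 applies with (13) to all $k,I,J$, and

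$$\tau_t(W_{I,J})\le C_1\frac{\max\{t,t_0\}}{k}\qquad\text{for all }1\le t\le k/2. \tag{14}$$

Let $A=S+MUV^\top$, so that $A_{I,J}=S_{I,J}+MU_IV_J^\top$. Inserting (13) and (14) into (7) and (8) gives the bounds (3) and (4) for the upper limits as $M\to\infty$. From (9) with $t=t_0$ we get

$$\limsup_{M\to\infty}\alpha_{1,1}(A_{I,J})\le C\,\frac{\ln k}{k}\cdot\frac{\sqrt{t_0}}{k}\le C\,\frac{(\ln k)^{5/4}}{k^{7/4}}.$$

These are finitely many inequalities with positive right-hand sides. After doubling the constants, they all hold for one sufficiently large $M$. This proves (3)–(5).

Finally, let $K/3\le R\le K^2/10$. The approximation $MUV^\top$ shows that $E^R_{\max}(A)\le1$. If $\operatorname{rank}G\le R$, then $G-MUV^\top$ has rank at most $K^2/10+K/3\le K^2/8$. Hence

$$|A-G|_{\max}=|S-(G-MUV^\top)|_{\max}\ge1$$

by Lemma 4, and (2) follows. $\square$

**Remark 1.** Several devices in this proof are borrowed. The counting argument in Lemma 4 goes back to Alon, Frankl and Rödl [1]. Sparse random matrices were used by Hambardzumyan, Hatami and Hatami [8] to separate the communication complexity of a matrix from that of its submatrices. Matrices with a dominant part of low rank are familiar from lower bounds for row and column selection, see for instance [3]. Playing the tail $e^{-ct^2}$ against a union bound follows Szarek's work on the Banach–Mazur distance to the cube [11].

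## 4 Submatrices with rank reduced by one

Theorem 1 limits how far the last inequality in (1) can be improved.

**Theorem 3.** *For all sufficiently large $k$,*

$$c\,\frac{k^{7/4}}{(\ln k)^{5/4}}\le\mu(k)\le k^2,\qquad c\,\Big(\frac{k}{\ln k}\Big)^{3/2}\le\lambda(k,1)\le k^2.$$

*Proof.* The upper bounds are contained in (1). The matrix of Theorem 1 with $K=k$ has $E^{k-1}_{\max}(A)=1$. The lower bounds follow from (5) and from (4) with $t=1$. $\square$

The second estimate applies to every possible replacement for $\alpha_{1,1}$.

**Corollary 1.** *Let $k$ be sufficiently large. Suppose that a function $f:\mathbb R^{k\times k}\to[0,\infty)$ and a number $D$ satisfy*

$$\max_{B\in\mathcal S_k(A)}f(B)\le E^{k-1}_{\max}(A)\le D\max_{B\in\mathcal S_k(A)}f(B)$$

*for all matrices $A$ with at least $k$ rows and columns. Then $D\ge c\,(k/\ln k)^{3/2}$.*

*Proof.* Taking $A=B$ shows that $f(B)\le E^{k-1}_{\max}(B)$. Hence $D\ge\lambda(k,1)$. $\square$

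A few additional rows and columns do not restore a linear factor.

**Corollary 2.** *Fix $D\ge1$, and let $k$ be sufficiently large in terms of $D$. Suppose that, for an integer $l\ge0$,*

$$E^{k-1}_{\max}(A)\le Dk\max_{B\in\mathcal S_{k+l}(A)}E^{k-1}_{\max}(B)$$

*holds for all matrices $A$ with at least $k+l$ rows and columns. Then*

$$l+1\ge c\,\Big(\frac{k}{D\ln k}\Big)^{2/3}.$$

*Proof.* We may assume that $l\le k-2$, so that $t:=l+1\le(k+l)/2$. Applying Theorem 1 with $K=k$ to the submatrices of size $k+l$, we obtain

$$1\le CD\,\frac{\sqrt t\,\big(t+\sqrt{k\ln k}\big)\ln k}{k}.$$

If $t\le\sqrt{k\ln k}$, the right-hand side is at most $CD(\ln k)^{7/4}k^{-1/4}$, which is less than one for large $k$. Thus $t>\sqrt{k\ln k}$, and the inequality gives $t^{3/2}\ge ck/(D\ln k)$. $\square$

**Remark 2.** Let $h(A)$ be the supremum of $\sigma_k(XAY)$ over all contractions $X:\ell_\infty^m\to\ell_2^k$ and $Y:\ell_2^k\to\ell_1^n$, where $A\in\mathbb R^{m\times n}$. Ullrich [13] proves that

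$$h(A)\le E^{k-1}_{\max}(A)\le ek\,h(A).$$

By Corollary 1, no estimate of this quality is possible if $XAY$ is replaced by a $k\times k$ submatrix of $A$, whatever function of the submatrix takes the place of $\sigma_k$.

## 5 Submatrices with rank reduced by more than one

For $t\ge\sqrt{k\ln k}$, the estimates (3) and (4) are essentially the best possible. To show this, we recall an upper bound from the theory of pseudo-skeleton approximation.

### 5.1 Maximal projective volume

The next lemma is due to Osinsky and Zamarashkin [10]. Its localized form is also used in [14, Section 3]. We include the short proof.

**Lemma 5.** *Let $A\in\mathbb R^{m\times n}$ have rank at least $k$, and let $1\le t<k$. Then*

$$E^{k-t}_{\max}(A)\le\frac kt\max_{B\in\mathcal S_k(A)}\tau_t(B).$$

*Proof.* Let $\rho=k-t$, and write $v_\rho(B):=\sigma_1(B)\cdots\sigma_\rho(B)$. This quantity does not increase when $B$ is multiplied by a matrix of spectral norm at most one. Let $B_0=A_{I,J}$ maximize $v_\rho$ over $\mathcal S_{k-1}(A)$. The rank assumption gives $v_\rho(B_0)>0$.

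Consider any $B\in\mathcal S_k(A)$, and let $L\in\mathbb R^{k\times\rho}$ contain its leading left singular vectors. Some row of $L$ has squared norm at most $\rho/k$. Deleting it leaves a matrix $L'$ with $\det(L'^\top L')\ge1-\rho/k=t/k$. Let $B'$ be $B$ with the same row deleted. Multiplying $B'$ by the $\rho$ leading right singular vectors of $B$ shows that $v_\rho(B')\ge\sqrt{t/k}\;v_\rho(B)$. We delete a column of $B'$ in the same way and conclude that

$$v_\rho(B)\le\frac kt\,v_\rho(B_0). \tag{15}$$

Let $X\in\mathbb R^{m\times\rho}$ and $Y\in\mathbb R^{n\times\rho}$ contain the leading left and right singular vectors of $B_0$, extended by zeros. Put

$$\Sigma:=X^\top AY,\qquad\Delta:=A-AY\Sigma^{-1}X^\top A.$$

Then $A-\Delta$ has rank at most $\rho$, and $X^\top\Delta=0$, $\Delta Y=0$. For a position $(i,j)$, let $x=e_i-XX^\top e_i$ and $y=e_j-YY^\top e_j$. We have $\Delta_{ij}=x^\top\Delta y$, so the Schur determinant formula gives

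$$v_\rho(B_0)\,|\Delta_{ij}|=\big|\det\big((X\ x)^\top A\,(Y\ y)\big)\big|.$$

The matrices $(X\ x)$ and $(Y\ y)$ have orthogonal columns of length at most one. They vanish outside the rows $I\cup\{i\}$ and $J\cup\{j\}$, respectively. If $B\in\mathcal S_k(A)$ contains $A_{I\cup\{i\},J\cup\{j\}}$, the right-hand side is therefore at most $v_{\rho+1}(B)=v_\rho(B)\tau_t(B)$. By (15), $|\Delta_{ij}|\le(k/t)\,\tau_t(B)$. $\square$

### 5.2 Matching upper and lower bounds

Combining Lemma 5 with Theorem 1 determines the order of $\gamma(k,t)$, and the order of $\lambda(k,t)$ up to one logarithm.

**Theorem 4.** *Let $k$ be sufficiently large and $\sqrt{k\ln k}\le t\le k/2$. Then*

$$c\,\frac kt\le\gamma(k,t)\le\frac kt,\qquad\frac{c}{\ln k}\cdot\frac{k^2}{t^{3/2}}\le\lambda(k,t)\le2\sqrt2\,\frac{k^2}{t^{3/2}}.$$

*The upper bounds hold for all $1\le t<k$.*

*Proof.* The matrix of Theorem 1 with $K=k$ satisfies $E^{k-t}_{\max}(A)=E^{k-1}_{\max}(A)=1$. The lower bounds thus follow from (3) and (4). The upper bound for $\gamma(k,t)$ is Lemma 5.

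For the remaining bound, let $b=\lceil t/2\rceil$. For $B\in\mathbb R^{k\times k}$, the Eckart–Young theorem and the inequality $|\cdot|_F\le k|\cdot|_{\max}$ give

$$(t-b+1)\,\tau_b(B)^2\le\sum_{i=1}^t\tau_i(B)^2\le k^2\,E^{k-t}_{\max}(B)^2.$$

Applying Lemma 5 with $b$ in place of $t$, we obtain for every $A$ of rank at least $k$ that

$$E^{k-1}_{\max}(A)\le E^{k-b}_{\max}(A)\le\frac{k^2}{b\sqrt{t-b+1}}\max_{B\in\mathcal S_k(A)}E^{k-t}_{\max}(B).$$

Both $b$ and $t-b+1$ are at least $t/2$, which gives the claim. $\square$

**Remark 3.** The lower bounds in Theorems 3 and 4 concern the best approximation of $A$, so they apply to every approximation method. By (2), they remain valid if the approximation of $A$ is allowed to have rank as large as $k^2/10$.

**Remark 4.** The threshold $\sqrt{k\ln k}$ arises from comparing the probability $e^{-ct^2}$ in Lemma 3 with the number of submatrices. For smaller $t$, our bounds do not match. In particular, we do not know whether the exponents $7/4$ and $3/2$ in Theorem 3 are optimal.
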